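# Root Selection by Deleted Likelihood in Normal Mixtures of Growing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood equation of a normal mixture with unequal covariance matrices has many roots, and some of them fit only a few observations. Seo and Kim proposed ranking the roots after deleting the $k$ observations with the largest likelihood terms or the largest scores, and gave consistency theorems for univariate data and $k=1$. We prove a finite-sample version in every dimension $p$. The number $m$ of components is fixed and known. The true weights, covariance eigenvalues and distances between components are bounded below, the eigenvalues are bounded above, and the means have norm $O(\sqrt p)$. The fitted parameters are unconstrained. For $k=p(m-1)$ and $n\ge Cp^2$, with high probability both criteria rank one and the same root above all others, and its squared error has the minimax order $p^2/n$. This choice of $k$ is sharp. Among sequences $k=O(p)$, selection from all roots is uniformly consistent throughout the range $n/p^2\to\infty$ if and only if $k\ge p(m-1)-O(p/\log p)$.

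*Key words:* Consistency, Deleted likelihood, Growing dimension, Normal mixture, Spurious local maximizer.

## 1. Introduction

Fitting a normal mixture from several starting values usually produces several roots of the likelihood equation, and one of them has to be reported. Two kinds of solution make the likelihood value an unreliable guide.

The first kind is singular. The likelihood diverges when a component collapses onto an observation, so there is no global maximizer. Hathaway [11] and Tanaka and Takemura [21] restored consistency by restricting the scale parameters. Chen and Tan [6] did so by a penalty, in any fixed dimension. They also observed that the common practice of taking the highest nonsingular local maximum lacked theoretical support. Classical theory [17] provides a consistent root but does not say how to recognize it.

The second kind is spurious. A few nearly coplanar observations can support a genuine local maximum with a high likelihood; see Day [7] and McLachlan and Peel [15]. Building on a device of Seo and Lindsay [19], Seo and Kim [18] proposed comparing roots after removing $k$ influential terms from each log-likelihood. Their consistency theorems treat $p=1$ and $k=1$, with a remark that other cases are similar. For the score-based criterion they confine deletion to a bounded region, and they assume that every local maximizer has a component in a fixed compact set. Kim and Seo [13] later studied a gradient-based variant. These results concern a fixed dimension, and they do not show what is gained by deleting.

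More is known about the role of the dimension for other estimators. Ashtiani et al. [2] showed that a mixture density can be learned from a sample of order $p^2$, up to logarithmic factors, by a compression method. Doss et al. [8] obtained optimal rates for location mixtures, Bui [4] treated an unknown common covariance matrix, and Nguyen et al. [16] studied how rates depend on separation. As far as we know, none of this work addresses selection among the roots of the unconstrained likelihood.

In this article we show that deletion makes root selection succeed at the smallest possible order of sample size. Put
$$\kappa=\{p(m-1)-k\}_+ ,$$
the amount by which $k$ falls short of $p(m-1)$. We prove that both criteria identify the consistent root when
$$n\ge C\,(p^2+\kappa\,p\log p).\tag{1.1}$$
The likelihood-based criterion tolerates $k\le cn$, and the score-based criterion tolerates $k\le cn/p$. Neither term of (1.1) can be removed. In fixed dimension this gives strong consistency for every $k=o(n)$, without the two additional conditions of [18].

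We assume throughout that the model is correctly specified, that $m$ is fixed and known, and that the true parameter satisfies the bounds in Assumption 1. Our results compare roots, and they do not guarantee that an algorithm finds the consistent one.

Section 2 gives two motivating calculations and Section 3 defines the criteria. Section 4 states the consistency theorems, Section 5 shows that they are sharp, and Section 6 is a discussion. The proofs are in the Appendix.

## 2. Motivating examples

**Example 1.** Fit a normal density to $p+1$ affinely independent points of $\mathbb R^p$. Let $V$ be the volume of the parallelotope spanned by their differences from one of them. The fitted covariance matrix has determinant $V^2/(p+1)^{p+1}$, and each point has squared Mahalanobis distance $p$ from the fitted mean.

Suppose the points have norm $O(\sqrt p)$ and lie within $\epsilon$ of a hyperplane. Then one eigenvalue is at most $\epsilon^2$ and the trace is $O(p)$, so the log-density at each point is at least $\log(1/\epsilon)-O(p)$. We shall see that a sample of size $p^2$ already contains such sets with $\epsilon$ of order $p^{-p/5}$. Each of their points that escapes deletion adds order $p\log p$ to the criterion, and a root can have $m-1$ such components. This is the origin of the second term in (1.1).

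**Example 2.** In one dimension, the score for $\sigma_j^2$ at an observation is $w(z^2-1)/(2\sigma_j^2)$. Here $z$ is the standardized residual and $w$ is the posterior probability of component $j$. If $\sigma_j^2\ll w\ll1$, the score can be very large although the component hardly affects that likelihood term. Score-based deletion can therefore be spent on harmless observations, and a proof has to bound their number.

## 3. $k$-deleted likelihood criteria

Let $m\ge2$ and let $\phi_j$ be the $N(\mu_j,\Sigma_j)$ density on $\mathbb R^p$. The mixture density is
$$f_\theta=\sum_{j=1}^m\pi_j\phi_j,\qquad \theta=(\pi_1,\dots,\pi_{m-1},\mu_1,\dots,\mu_m,\operatorname{vech}\Sigma_1,\dots,\operatorname{vech}\Sigma_m).$$
The parameter space $\Theta$ requires only positive weights that sum to one and positive definite covariance matrices.

For a sample $X_1,\dots,X_n$ and a set $D$ of indices, write
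$$\ell_i(\theta)=\log f_\theta(X_i),\qquad \ell=\sum_i\ell_i,\qquad \ell_{-D}=\sum_{i\notin D}\ell_i,\qquad u_i=\nabla\ell_i .$$
A *root* is any $\theta\in\Theta$ with $\sum_iu_i(\theta)=0$. Let $Q$ be a set of roots, such as those found by an algorithm. The following two criteria are those of [18].

### 3.1. Likelihood-based criterion

Define $\ell^L_{-k}(\theta)=\min_{|D|=k}\ell_{-D}(\theta)$, which discards the $k$ largest terms. A maximizer over $Q$ is denoted by $\mathrm{MLE}^L_{-k}$.

### 3.2. Score-based criterion

Define $\ell^S_{-k}(\theta)=\ell_{-D}(\theta)$, where $D$ indexes the $k$ largest of the Euclidean norms $\|u_i(\theta)\|$. Ties are broken arbitrarily, and every observation is eligible for deletion. A maximizer over $Q$ is denoted by $\mathrm{MLE}^S_{-k}$.

### 3.3. The choice of $k$

By counting the divergent terms at singular solutions, Seo and Kim [18] suggested values of $k$ between $p$ and $p(m-1)$. They left the optimal choice open. Corollary 2 below singles out the upper end of their range when $p$ is large.

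## 4. Consistency of $k$-deleted maximum likelihood estimators

For normal densities $\phi,\phi'$ put $\Delta(\phi,\phi')=\|\mu-\mu'\|^2+\|\Sigma-\Sigma'\|_F^2$. We measure error by
$$d(\theta,\theta')^2=\min_\sigma\sum_{j}\big\{(\pi_j-\pi'_{\sigma(j)})^2+\Delta(\phi_j,\phi'_{\sigma(j)})\big\},$$
where $\sigma$ ranges over permutations. The observations are independent with density $f_0=f_{\theta_0}$. Fix $L\ge1$, and let $\Theta_p(L)$ be the set of $\theta_0$ that satisfy the following condition.

**Assumption 1.** For all $j\ne l$,
$$\pi_{0j}\ge 1/L,\qquad \|\mu_{0j}\|^2\le Lp,\qquad L^{-1}I\preceq\Sigma_{0j}\preceq LI,\qquad \Delta(\phi_{0j},\phi_{0l})\ge1/L .$$

The components may overlap heavily. Every fixed parameter with distinct components satisfies the assumption for some $L$.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $m$ and $L$. We first describe the root that should be selected.

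**Theorem 1.** *There is $\delta_0=\delta_0(m,L)>0$ such that the following holds for each $\delta\in(0,\delta_0]$, with constants that also depend on $\delta$. Under Assumption 1, if $n\ge Cp^2$, there is an event $\mathcal E$ of probability at least $1-Ce^{-c\sqrt n}$ on which exactly one root $\hat\theta$, up to relabelling, satisfies $d(\hat\theta,\theta_0)\le\delta_0$. This root is a strict local maximizer, with $d(\hat\theta,\theta_0)<\delta$ and $\ell(\hat\theta)\ge\ell(\theta_0)$. Moreover,*
$$E\{d(\hat\theta,\theta_0)^2\,1_{\mathcal E}\}\le Cp^2/n .$$

**Proof** See Appendix A.5.

The likelihood-based criterion separates this root from all others by a margin proportional to $n$.

**Theorem 2.** *Under Assumption 1, suppose that (1.1) holds and $0\le k\le cn$. With probability at least $1-Ce^{-c\sqrt n}$, every root $\theta$ that is not a relabelling of $\hat\theta$ satisfies*
$$\ell^L_{-k}(\theta)\le\ell^L_{-k}(\hat\theta)-cn .$$

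**Proof** See Appendix A.6.

The key step is to show that a root has few large likelihood terms, and that the scores detect them. This also resolves the difficulty in Example 2. Put $b=\sqrt n$, $\eta=\exp(-n^{1/3})$ and $\tau=\eta^{-5/2}/(4m)$. For a sufficiently large constant $C_1=C_1(m,L)$, define
$$U(\theta)=\{i:\ell_i(\theta)>C_1b\},\qquad T(\theta)=\{i:\|u_i(\theta)\|>\tau\}.$$

**Lemma 1.** *Under Assumption 1, let $n\ge\max(p^2,C)$. With probability at least $1-Ce^{-b}$, every root $\theta$ has the following properties.*

*(a) $\ell_i(\theta)\le C(b+p\log n)$ for all $i$.*

*(b) If $U(\theta)\neq\emptyset$, then some $\Sigma_j$ has an eigenvalue below $\eta^5$.*

*(c) $U(\theta)\subset T(\theta)$ and $|T(\theta)|\le(m-1)(p+n^{1/3})$.*

**Proof** See Appendix A.2.

The lemma holds for all roots simultaneously. It takes the place of Proposition 1 of [18], whose proof treats the fitted mean and variance as nonrandom.

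**Theorem 3.** *Under Assumption 1, suppose that (1.1) holds and $0\le k\le cn/p$. With probability at least $1-Ce^{-c\sqrt n}$, for every labelling of $\hat\theta$, every root $\theta$ that is not a relabelling of it satisfies*
$$\ell^S_{-k}(\theta)\le\ell^S_{-k}(\hat\theta)-cn .$$

**Proof** See Appendix A.6.

On these events both estimators equal $\hat\theta$, up to labels, for every set $Q$ that contains it. In particular, $Q$ may consist of all roots or of all local maximizers.

**Corollary 1.** *Fix $p$ and any $\theta_0\in\Theta$ with distinct components. Let $Q$ consist of all roots or of all local maximizers, and let $k=o(n)$. Almost surely, $\mathrm{MLE}^L_{-k}$ and $\mathrm{MLE}^S_{-k}$ exist and coincide up to labels for all large $n$, and they converge to $\theta_0$.*

**Proof** See Appendix A.6.

The terms outside $U(\theta)$ are controlled by an inequality that holds on all of $\Theta$. Write $g_i=\ell_i(\theta)-\ell_i(\theta_0)$ and $H^2(\theta)=\int(\sqrt{f_\theta}-\sqrt{f_0})^2$.

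**Proposition 1.** *Under Assumption 1, let $n\ge\max(p^2,C)$ and $K\ge1$. Put*
$$r_K=Cne^{-K/2}+Ce^{2K}(pb+n^{3/4}).$$
*With probability at least $1-Ce^{-b}$, for all $\theta\in\Theta$ and all index sets $D$,*
$$\sum_{i\notin D}g_i\le-nH^2(\theta)+r_K+K|D|+\sum_{i\in U(\theta)\setminus D}(g_i)_+,\tag{4.1}$$
$$\sum_{i\in D\setminus U(\theta)}g_i\le r_K+K|D|.\tag{4.2}$$

**Proof** See Appendix A.3.

## 5. Sharpness of the conditions

A standard argument shows that no estimator can improve on the first term of (1.1) or on the rate in Theorem 1.

**Proposition 2.** *If $L\ge m^2$, every estimator $\check\theta$ satisfies*
$$\sup_{\theta_0\in\Theta_p(L)}P\{d(\check\theta,\theta_0)^2\ge c\min(1,p^2/n)\}\ge c .$$

**Proof** See Appendix A.8.

When the components overlap, the second term of (1.1) is needed however the deleted observations are chosen.

**Theorem 4.** *There is $c_0=c_0(m,L)>0$ with the following property. Let $p\to\infty$, let Assumption 1 hold with $\Delta(\phi_{0j},\phi_{0l})\le L$ for all $j,l$, and let*
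$$p^2\le n\le c_0\,\kappa\,p\log p .$$
*With probability tending to one, $\ell$ has a local maximizer $\tilde\theta$ such that*
$$\min_{|D|=k}\ell_{-D}(\tilde\theta)>\max_{|D|=k}\ell_{-D}(\theta)$$
*for every root $\theta$ whose covariance eigenvalues are all at least $\exp(-5n^{1/3})$.*

**Proof** See Appendix A.7.

Together, these results determine how much deletion is needed. In the next statement, nonexistence of a maximizer counts as failure.

**Corollary 2.** *Let $L\ge m^2$ and $k=k_p=O(p)$, and let $Q$ consist of all roots or of all local maximizers. For either estimator, the following are equivalent.*

*(i) Its error tends to zero in probability, uniformly over $\Theta_p(L)$, along every sequence with $p\to\infty$ and $n/p^2\to\infty$.*

*(ii) $\{p(m-1)-k\}_+=O(p/\log p)$.*

**Proof** See Appendix A.8.

## 6. Discussion

In fixed dimension, Corollary 1 holds even for $k=0$, so consistency cannot distinguish one bounded value of $k$ from another. A growing dimension does distinguish them. Over $\Theta_p(L)$ with $L\ge m^2$, the choice $k=p(m-1)$ identifies the right root from order $p^2$ observations. Any fixed smaller fraction of this value needs order $p^2\log p$. This applies in particular to $k=p$ when $m\ge3$.

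The results have several limits. The constants come partly from a compactness argument and are not explicit. We do not claim that the upper limits on $k$ are optimal. Theorem 4 concerns an exhaustive search, and a few runs of the EM algorithm need not encounter its spurious root. An unknown or growing number of components remains to be treated.

## APPENDIX: PROOFS

### A.1. Preliminaries

Write $X_i=\mu_{0J_i}+\Sigma_{0J_i}^{1/2}Z_i$, with independent labels $J_i$ and standard normal vectors $Z_i$. Let $P_n$ and $P$ denote sample and population averages. Let $\mathcal P$ be the space of polynomials of degree at most two on $\mathbb R^p$, which has dimension at most $3p^2$. Except in the proofs of Lemma 2 and Proposition 2, we have $p\le b$ and take $n$ sufficiently large.

We use four standard tools.

**(T1) Quadratic polynomials.** If $h(z)=\alpha+\beta^Tz+z^TAz-\operatorname{tr}A$ with $A$ symmetric, then $Eh(Z)^2=\alpha^2+\|\beta\|^2+2\|A\|_F^2$. Call $h$ a *unit quadratic* if this is at most one. In that case $|h(z)|\le C(p+\|z\|^2)$ and $Ee^{|h(Z)|/C}\le2$. For every nonzero $h\in\mathcal P$, the inequality of Carbery and Wright [5] gives
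$$P\{|h(Z)|\le t(Eh(Z)^2)^{1/2}\}\le C\sqrt t.$$
These constants are absolute.

**(T2) Empirical processes** [10]. If the upper level sets of a class of $[0,1]$-valued functions have VC dimension at most $V$, its Rademacher average is at most $C\sqrt{V/n}$. Composition with an $A$-Lipschitz function vanishing at zero multiplies a Rademacher average by at most $2A$. A class bounded by $K$ with Rademacher average $R$ satisfies $\sup|P_n-P|\le2R+2Kn^{-1/4}$ with probability at least $1-e^{-b}$.

**(T3) Sample second moments** (Adamczak et al. [1, Theorem 1]). Let $Y_1,\dots,Y_n$ be independent copies of $Y\in\mathbb R^r$, where $r\le n$, and let $A\ge1$. Suppose that $Ee^{|a^TY|/A}\le2$ for all unit vectors $a$, and that $P(\max_i\|Y_i\|>A\sqrt r)\le e^{-\sqrt r}$. Then, with absolute constants and with probability at least $1-2e^{-c\sqrt r}$,
$$\sup_{\|a\|\le1}|(P_n-P)(a^TY)^2|\le CA^2\sqrt{r/n}.$$

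**(T4) Comparison of normal densities.** For $\phi=N(0,I)$ and $\phi'=N(\nu,\operatorname{diag}(\lambda_a))$,
$$-\log\int\sqrt{\phi\phi'}=\sum_a\Big\{\frac{\nu_a^2}{4(1+\lambda_a)}+\frac12\log\frac{1+\lambda_a}{2\sqrt{\lambda_a}}\Big\},$$
$$\mathrm{KL}(\phi,\phi')=\frac12\sum_a\Big(\frac{\nu_a^2+1}{\lambda_a}-1+\log\lambda_a\Big),\qquad \operatorname{Var}_\phi\log\frac{\phi'}{\phi}=\sum_a\Big\{\frac{\nu_a^2}{\lambda_a^2}+\frac12\Big(1-\frac1{\lambda_a}\Big)^2\Big\}.$$
Hence, for any two normal densities with eigenvalues in $[1/A,A]$, all three quantities are comparable to $\Delta(\phi,\phi')$, with constants depending only on $A$.

For such densities, if $v\in\mathcal P$ and $\int v^2\phi'\le1$, there are unit quadratics $h_1,h_2$ with
$$|v(\mu+\Sigma^{1/2}z)|\le C_A\{1+\Delta(\phi,\phi')+|h_1(z)|+|h_2(z)|\}.\tag{A.1}$$
To see this, write $v(x)=\alpha+\beta^T(x-\mu')+(x-\mu')^TB(x-\mu')-\operatorname{tr}(B\Sigma')$, where $|\alpha|+\|\beta\|+\|B\|_F\le C_A$. Substitute $x=\mu+\Sigma^{1/2}z$. The mean is at most $C_A(1+\Delta)$ in absolute value, and the centred quadratic part has norm at most $C_A$. For some unit vector $e$, the linear part is at most
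$$C_A(1+\Delta)^{1/2}|e^Tz|\le C_A\{1+\Delta+(e^Tz)^2\}.$$

We also need five properties of the sample. A *slab of half-width $t$* is a set $\{x:|e^Tx-a|\le t\}$ with $\|e\|=1$. Counting observations in slabs follows Chen and Tan [6]. The five properties hold together with probability at least $1-Ce^{-b}$.

**(E1)** *For every index set $D$ of size $r\ge1$,*
$$\sum_{i\in D}\{\|X_i\|^2+|\ell_i(\theta_0)|\}\le C\{rp+r\log(en/r)+b\}.$$
*In particular, each summand is at most $Cb$.*

Each summand is at most $C(p+\|Z_i\|^2)$. Apply $Ee^{\chi^2_\nu/4}=2^{\nu/2}$ and a union bound.

**(E2)** *Every weighted sample covariance matrix, with weights at most $m/n$ that sum to one, has all eigenvalues at least $c$.*

Every unit projection of $X_i$ has density at most $\sqrt L$, and slabs have VC dimension at most $Cp$. By (T2), for a small constant $c_1$, every slab of half-width $c_1$ contains fewer than $n/(2m)$ observations. If a weighted variance were at most $c_1^2/2$, Chebyshev's inequality would put half of the weight in such a slab, which is impossible.

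**(E3)** *Every slab of half-width $\eta$ contains at most $p+n^{1/3}$ observations.*

By (E1), $\|X_i\|\le n$. Discretize $e$ with mesh $\eta/n$ and $a$ with mesh $\eta$. It then suffices to consider $(5n/\eta)^{p+1}$ fixed slabs of half-width $3\eta$. With $r=\lfloor p+n^{1/3}\rfloor+1$, the probability that one of them contains $r$ observations is at most
$$(5n/\eta)^{p+1}(6\sqrt L\,n\eta)^r\le\exp\{Cb\log n-n^{1/3}(n^{1/3}-1)\}\le e^{-b}.$$

**(E4)** *For $0\le s<p$ and any $p-s+1$ observations, the $(p-s)$-dimensional volume $V$ of the parallelotope spanned by their differences satisfies*
$$\log V\ge\frac{p-s}2\log p-Cb-\frac{Cp\log n}{s+1}.$$

The volume is the product of the successive distances of each point from the affine hull of its predecessors. Given the labels and the predecessors, such a distance $h$ is the norm of a normal vector in dimension $\nu$ with covariance at least $I/L$. Here $\nu$ runs from $p$ down to $s+1$. Bounding the density of this vector gives $P\{h\le y\sqrt{\nu/(eL)}\}\le y^\nu$. So $h/\sqrt{\nu/(eL)}$ has conditional moment of order $-(s+1)/2$ at most $2$.

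With $V_0=\prod_{\nu=s+1}^p\sqrt{\nu/(eL)}$, it follows that $E(V/V_0)^{-(s+1)/2}\le2^p$. Also $\log V_0\ge\frac{p-s}2\log p-Cp$, because $p!\ge(p/e)^p$. Markov's inequality and a union bound over at most $n^{p+2}$ choices give the claim.

**(E5)** *Let $\varphi$ be the standard normal density. For every index set $S$ of size $r\ge4p$,*
$$\Lambda_S:=\sup_{\phi\ \mathrm{normal}}\sum_{i\in S}\log\frac{\phi(Z_i)}{\varphi(Z_i)}\le C(p^2+b)+2r\log(en/r).$$

Bartlett's decomposition gives
$$2\Lambda_S=Y_0+\sum_{l=1}^p\{Y_l-r-r\log(Y_l/r)\},$$
with independent $Y_0\sim\chi^2_{p(p+1)/2}$ and $Y_l\sim\chi^2_{r-l}$. Put $\alpha=(r-2l)/4\ge r/8$ and $\beta=(r-l)/2$. By Stirling's formula,
$$Ee^{\{Y_l-r-r\log(Y_l/r)\}/4}=\Big(\frac re\Big)^{r/4}\frac{4^\alpha\Gamma(\alpha)}{2^\beta\Gamma(\beta)}\le C\Big(\frac{4\alpha}r\Big)^\alpha\Big(\frac r{2\beta}\Big)^\beta\le Ce^{l/2}.$$
Thus $Ee^{\Lambda_S/2}\le e^{Cp^2}$, and a union bound gives the claim.

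### A.2. Proof of Lemma 1

Assume (E1)–(E4) and fix a root. Put
$$w_{ij}=\frac{\pi_j\phi_j(X_i)}{f_\theta(X_i)},\qquad a_{ij}=\frac{w_{ij}}{n\pi_j},\qquad z_{ij}=\Sigma_j^{-1/2}(X_i-\mu_j).$$
The likelihood equations read
$$\sum_ia_{ij}=1,\qquad\sum_ia_{ij}z_{ij}=0,\qquad\sum_ia_{ij}z_{ij}z_{ij}^T=I.\tag{A.2}$$
Let $\lambda_j$ be the smallest eigenvalue of $\Sigma_j$, with unit eigenvector $e_j$, and put $B_j=(-\frac12\log\det\Sigma_j)_+$.

*Step 1: a lower bound on the fitted density.* Choose $j^*$ with $\pi_{j^*}\ge1/m$. Then $a_{ij^*}\le m/n$, so $\lambda_{j^*}\ge c$ by (E2). By (E1) and (A.2), $\|X_i-\mu_{j^*}\|^2\le Cb$ and $\log\det\Sigma_{j^*}\le\operatorname{tr}\Sigma_{j^*}\le Cb$. Hence $\ell_i(\theta)\ge-Cb$ for all $i$. For all $i$ and $j$ this gives
$$w_{ij}\le na_{ij}\le\exp(B_j+Cb-\|z_{ij}\|^2/2).\tag{A.3}$$

*Step 2: the determinants.* Suppose $B_j>0$, so that $\lambda_j<1$. Let $R^2=C'(B_j+b)$. For $C'$ large, (A.3) gives
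$$\sum_{i:\|z_{ij}\|>R}a_{ij}(1+\|z_{ij}\|^2)<1.$$
By (A.2), the vectors $(1,z_{ij})$ have weighted second moment matrix $I_{p+1}$. Those with $\|z_{ij}\|\le R$ must therefore span $\mathbb R^{p+1}$, so there are at least $p+1$ of them.

For $0\le s<p$, any $p-s+1$ of the corresponding observations span a volume at most $(2R)^{p-s}e^{-B_j}\lambda_j^{-s/2}$. We compare this with (E4) and use
$$\frac{p-s}2\log\frac{4R^2}p\le Cp+\frac{B_j+b}2.$$
The result is
$$B_j\le s\log(1/\lambda_j)+Cb+\frac{Cp\log n}{s+1}.\tag{A.4}$$
This inequality is trivially true for $s\ge p$ as well.

Each $i$ has a $j$ with $w_{ij}\ge1/m$, and then $\ell_i\le\log m+B_j$. Taking $s=0$ in (A.4) proves (a). Taking $s=\lceil\log n\rceil$ shows that $B_j\le Cb$ whenever $\lambda_j\ge\eta^5$. We can therefore fix $C_1\ge\log(2L)$ so that every $i\in U(\theta)$ has a $j$ with
$$w_{ij}\ge1/m\quad\text{and}\quad\lambda_j<\eta^5.\tag{A.5}$$
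This proves (b).

*Step 3: the scores.* The score for $\pi_j$ is $n(a_{ij}-a_{im})$, and the score for $\mu_j$ is $w_{ij}\Sigma_j^{-1/2}z_{ij}$. The norm of the score for $\operatorname{vech}\Sigma_j$ lies between $1$ and $\sqrt2$ times the Frobenius norm of
$$\tfrac12w_{ij}\Sigma_j^{-1/2}(z_{ij}z_{ij}^T-I)\Sigma_j^{-1/2}.$$
Under (A.5), with $t=e_j^Tz_{ij}$,
$$\|u_i\|\ge\frac1m\max\Big(\frac{|t|}{\sqrt{\lambda_j}},\frac{|t^2-1|}{2\lambda_j}\Big)\ge\frac1{4m\sqrt{\lambda_j}}>\tau.$$
Thus $U(\theta)\subset T(\theta)$.

To bound $|T(\theta)|$, put $y_{ij}=w_{ij}(p+\|z_{ij}\|^2)$. By (A.2), $y_{ij}\le p+np\le n^2$. The formulas for the scores give
$$\|u_i\|\le mn+2\sum_jy_{ij}\max(1,1/\lambda_j).$$
If $i\in T(\theta)$, some $j$ therefore has $y_{ij}\max(1,1/\lambda_j)\ge\tau/(4m)>n^2$. For this $j$ we have $\lambda_j\le Cn^2\eta^{5/2}$ and $y_{ij}\ge\lambda_j$. In particular, $j\ne j^*$.

By (A.3), $y_{ij}\le4p\exp(B_j+Cb-\|z_{ij}\|^2/4)$, and by (A.4), $B_j\le Cn$. Hence
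$$\{e_j^T(X_i-\mu_j)\}^2\le\lambda_j\|z_{ij}\|^2\le\lambda_j\{Cn+4\log(1/\lambda_j)\}\le Cn^3\eta^{5/2}\le\eta^2.$$
The observations indexed by $T(\theta)$ thus lie in $m-1$ slabs of half-width $\eta$, and (E3) proves (c). ∎

When $p=1$, the score for $\sigma_j$ is $w_{ij}(z_{ij}^2-1)/\sigma_j$. The bounds on $\|u_i\|$ used above remain valid with it, so that parametrization is also covered.

### A.3. Proof of Proposition 1

Let $\psi(g)=\max\{-K,\min(g,K)\}$, so that $g\le\psi(g)+(g-K)_+$. We bound the two parts separately.

Consider the indices $i\notin U(\theta)$ with $g_i>K$. Divide them into $m^2$ groups according to the label $J_i$ and an index $j$ that maximizes $\phi_j(X_i)$. By (E1), each has $g_i\le Cb$. A group with fewer than $4p$ members therefore contributes at most $Cpb$ to $\sum(g_i-K)$.

For a group $S$ of size $r\ge4p$, use $f_\theta(X_i)\le\phi_j(X_i)$, the bound $f_0\ge\phi_{0J_i}/L$, and affine invariance. By (E5),
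$$\sum_{i\in S}(g_i-K)\le\Lambda_S+r\log L-Kr\le C(p^2+b)+2r\log\frac{en\sqrt L\,e^{-K/2}}r.$$
The last term is at most $2n\sqrt L\,e^{-K/2}$ for every $r$. Hence
$$\sum_{i\notin U(\theta)}(g_i-K)_+\le C(pb+ne^{-K/2}).\tag{A.6}$$
This implies (4.2).

Now let $g=\log(f_\theta/f_0)$. Since $\log y\le2(\sqrt y-1)$,
$$P\psi(g)\le2\Big(\int\sqrt{f_\theta f_0}+e^{-K/2}-1\Big)=-H^2(\theta)+2e^{-K/2}.$$
The function $\psi(g)+K$ is an $e^K$-Lipschitz function, vanishing at zero, of $\sum_j\min(\pi_j\phi_j/f_0,e^K)$. The nontrivial level sets of each summand have the form $\{v>\log f_0\}$ with $v\in\mathcal P$. Such sets have VC dimension at most $\dim\mathcal P+1$. By (T2), with probability at least $1-e^{-b}$,
$$\sum_i\psi(g_i)\le-nH^2(\theta)+2ne^{-K/2}+Ce^{2K}(pb+n^{3/4})\qquad\text{for all }\theta.$$
Omitting the indices in $D$ increases this sum by at most $K|D|$. Adding (A.6) and the terms indexed by $U(\theta)\setminus D$ gives (4.1). ∎

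### A.4. Identifiability, uniformly in the dimension

For $v=(v_1,\dots,v_m)\in\mathcal P^m$, put $\|v\|^2=\sum_j\int v_j^2\phi_{0j}$.

**Lemma 2.** *Let Assumption 1 hold.*

*(a) For each $\delta>0$ there is $\gamma=\gamma(m,L,\delta)>0$ such that $d(\theta,\theta_0)\ge\delta$ implies $H^2(\theta)\ge\gamma$.*

*(b) $\int|\sum_j\pi_{0j}v_j\phi_{0j}|\ge c\|v\|$ for all $v\in\mathcal P^m$.*

Part (a) is a qualitative form of the identifiability theorems of Liu and Moitra [14] and Bakshi et al. [3]. We give a short proof that also yields (b). It restricts polynomials to a random Gaussian circle, a device used for instance by Kane [12].

**Proof.** Both parts follow from one claim. Fix $N$ and $a>0$. Let $\phi_1,\dots,\phi_N$ be normal densities in any dimension, where $\phi_1$ has eigenvalues in $[1/L,L]$ and $\Delta(\phi_1,\phi_j)\ge a$ for $j>1$. Let $v_j\in\mathcal P$ satisfy $\int v_j^2\phi_j\le1$ and $\int v_1^2\phi_1\ge a$. The claim is that
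$$\int\Big|\sum_jv_j\phi_j\Big|\ge c(N,L,a)>0.\tag{A.7}$$

Suppose instead that the integral tends to zero along a sequence. After an affine change, which alters $a$ by a bounded factor, we may take $\phi_1$ to be standard normal. Pass to a subsequence along which each affinity $A_j=\int\sqrt{\phi_1\phi_j}$ either tends to zero or stays bounded below.

If $A_j\to0$, then $v_j\phi_j/\phi_1\to0$ in $\phi_1$-probability. Indeed, $\int_{\phi_j>\phi_1}\phi_1\le A_j$, and $\int_{\phi_j\le\phi_1}|v_j|\phi_j\le\sqrt{A_j}$ by the Cauchy–Schwarz inequality.

For the remaining $j>1$, put $q_j=\log(\phi_j/\phi_1)$. By (T4), the eigenvalues of $\phi_j$ stay in a compact subset of $(0,\infty)$, and $\Delta(\phi_1,\phi_j)$ stays bounded. So $q_j$ and $v_j$ are bounded in $L^2(\phi_1)$, and $\operatorname{Var}q_j(Z)$ is bounded below. Summing over these $j$, we have
$$v_1(Z)+\sum_jv_j(Z)e^{q_j(Z)}\to0\quad\text{in probability}.$$

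Let $Z_t=Z\cos t+Z'\sin t$, where $Z'$ is an independent copy of $Z$. Each $Z_t$ is standard normal. The functions $v_j(Z_t)$ and $q_j(Z_t)$ are trigonometric polynomials in $t$ of degree at most two, and their coefficients are bounded in $L^2$. Along a subsequence they converge jointly in law, to $\tilde v_j$ and $\tilde q_j$ say. Almost surely,
$$\tilde v_1+\sum_j\tilde v_je^{\tilde q_j}=0$$
at all rational $t$, and hence identically. Apply the Carbery–Wright inequality to $v_1(Z)$ and to $q_j(Z)-q_j(Z')$. It shows that almost surely $\tilde v_1\not\equiv0$ and every $\tilde q_j$ is nonconstant.

Merge the terms whose exponents differ by a constant. This leaves a nonempty relation $\sum_jr_je^{s_j}\equiv0$, where the $r_j$ and $s_j$ are trigonometric polynomials, the $r_j$ are nonzero, and the differences $s_j-s_l$ are nonconstant. Take a shortest relation of this kind. It has at least two terms, and we may assume $s_1=0$.

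The operator $F\mapsto r_1F'-r_1'F$ removes the first term and replaces each other $r_j$ by
$$r_1r_j'-r_1'r_j+r_1r_js_j'.$$
This is nonzero, because its last term has strictly the highest degree. We obtain a shorter relation, a contradiction. This proves (A.7).

Part (b) follows by rescaling and letting the term of largest norm play the role of the first.

For (a), consider a sequence with $H(\theta)\to0$, so that $\int|f_\theta-f_0|\to0$. Apply (A.7) with $N=2m$ and constant polynomials. It shows that each true component has a fitted component at $\Delta$-distance tending to zero. The true components are separated, so this matching is eventually a bijection. After relabelling, (T4) gives $\int|\phi_j-\phi_{0j}|\to0$. Hence $\int|\sum_j(\pi_j-\pi_{0j})\phi_{0j}|\to0$, and (b) gives $\pi_j-\pi_{0j}\to0$. Thus $d(\theta,\theta_0)\to0$. ∎

### A.5. Proof of Theorem 1

Let $w_j=\pi_{0j}\phi_{0j}/f_0$, $\rho_j=-\log w_j$ and $\bar v=\sum_jw_jv_j$. We remove the normalization constraint as in Silverman [20]. For $q\in\mathcal P^m$, define
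$$M(q)=P_n\log\sum_jw_je^{q_j}-\sum_j\pi_{0j}\int e^{q_j}\phi_{0j}.$$
By (T1), $M$ is smooth on a ball whose radius does not depend on $p$. We show that it is strongly concave on a smaller such ball.

*Step 1: an envelope.* By (T4), there is $c_2>0$ with $\int\sqrt{\phi_{0j}\phi_{0l}}\le\exp\{-c_2\Delta(\phi_{0j},\phi_{0l})/2\}$. Put
$$\xi=\max_j\{c_2\Delta(\phi_{0j},\phi_{0J})-\rho_j(X)\}_+.$$
Since $\pi_{0l}\phi_{0l}\sqrt{w_j}\le\sqrt{\phi_{0j}\phi_{0l}}$, we have $Ee^{\xi/2}\le1+m^2$. For $\|v\|\le1$, (A.1) gives
$$|v_j(X)|\le C\{\rho_j(X)+G_v\},\qquad G_v=1+\xi+\sum_h|h(Z)|.\tag{A.8}$$
The sum runs over at most $2m^2$ unit quadratics determined by $v$. In particular, $\sqrt{w_j}\,|v_j|\le CG_v$ and $|\bar v|\le CG_v$.

*Step 2: second moments.* Consider $\xi$ and the random vectors that represent, in orthonormal coordinates, the linear maps
$$v\mapsto\sqrt{w_j(X)}\,v_j(X),\qquad v\mapsto\bar v(X),\qquad h\mapsto h(Z).$$
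Each such $Y$ has dimension at most $3mp^2$. By (T1) and Step 1, $Ee^{|a^TY|/C}\le2$ for $\|a\|\le1$, and $\|Y\|\le C(\xi+p+\|Z\|^2)$. The second bound gives $Ee^{\|Y\|/C}\le e^p$.

Fix $\varepsilon>0$. We claim that there is $K=K(\varepsilon,m,L)$ such that, if $n\ge C_\varepsilon p^2$, then with probability at least $1-C_\varepsilon e^{-c_\varepsilon b}$,
$$|(P_n-P)(a^TY)^2|\le\varepsilon,\qquad P_n\big[(a^TY)^21\{|a^TY|>K\}\big]\le\varepsilon\tag{A.9}$$
for all these $Y$ and all $\|a\|\le1$.

For the first inequality, pad $Y$ with zeros to dimension $r=\lceil\beta n\rceil$, where $\beta$ is small in terms of $\varepsilon$. Then
$$P(\max_i\|Y_i\|>3C\sqrt r)\le ne^{p-3\sqrt r}\le e^{-\sqrt r},$$
and (T3) gives the inequality with $\varepsilon/6$ in place of $\varepsilon$.

For the second inequality, use
$$y^21\{|y|>K\}\le2\{y^2-\min(y^2,K^2/2)\}.$$
With $y=a^TY$, the expectation of the right side is at most $\varepsilon/3$ for $K$ large. The deviation of $P_ny^2$ has just been bounded. By (T2), that of the truncated term is at most $CK^2(p/b+n^{-1/4})\le\varepsilon/6$. This proves (A.9).

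*Step 3: the Hessian.* Let $\|v\|=1$ and $\|q\|\le t$, with $t$ small. Put $w_j^q=w_je^{q_j}/\sum_lw_le^{q_l}$. The second derivative of $\log\sum_jw_je^{q_j}$ in direction $v$ is the variance of $(v_j)$ under the weights $w_j^q$. It is at most
$$\sum_jw_j^q(v_j-\bar v)^2\le\sum_jw_jv_j^2-\bar v^2+\mathcal R,\qquad\mathcal R=\sum_j(w_j^q-w_j)_+(v_j-\bar v)^2.$$

Let $G=G_v+G_{q/t}$ and $y_j=\rho_j+G$. By (A.8), $|v_j-\bar v|\le Cy_j$ and $|q_j|\le Cty_j$. Jensen's inequality gives $\sum_lw_le^{q_l}\ge e^{\bar q}\ge e^{-CtG}$. For small $t$ it follows that
$$w_j^q-w_j\le w_j(e^{Cty_j}-1)\le Cty_je^{G-y_j/2}.$$
Consequently,
$$\mathcal R\le C\sum_jy_j^2\min(1,ty_je^{G-y_j/2})\le C\min(G^2,te^G).$$
The bound by $G^2$ follows by treating $y_j\le4G$ and $y_j>4G$ separately.

The function $G$ is a sum of at most $N=4m^2+4$ terms of the form $|a^TY|$ covered by (A.9). If $G>NK$, the largest of them exceeds $K$ and is at least $G/N$. Thus $P_n\mathcal R\le C(te^{NK}+\varepsilon)$.

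The integral term of $M$ contributes $-\sum_j\pi_{0j}\int v_j^2e^{q_j}\phi_{0j}$ to the Hessian. By $e^{q_j}\ge1+q_j$ and (T1), this is at most $-P\sum_jw_jv_j^2+Ct$. Combining these bounds with (A.9),
$$M''(q)[v,v]\le-P\bar v^2+C(\varepsilon+te^{NK}).$$
By Lemma 2(b), $P\bar v^2\ge(P|\bar v|)^2\ge c$. Choosing first $\varepsilon$ and then $t$, we obtain
$$M''(q)[v,v]\le-c\|v\|^2\qquad\text{for all }v\text{ and all }\|q\|\le t.\tag{A.10}$$

*Step 4: uniqueness and rate.* Put $q_j(\theta)=\log\{\pi_j\phi_j/(\pi_{0j}\phi_{0j})\}$. The map $(\theta,s)\mapsto(q_j(\theta)+s)_j$ is a diffeomorphism of $\Theta\times\mathbb R$ onto an open subset of $\mathcal P^m$, and
$$M(q(\theta)+s)=\{\ell(\theta)-\ell(\theta_0)\}/n+s-e^s.$$
So $\theta$ is a root exactly when $q(\theta)$ is a critical point of $M$. Furthermore,
$$\int q_j(\theta)^2\phi_{0j}=\Big\{\log\frac{\pi_j}{\pi_{0j}}-\mathrm{KL}(\phi_{0j},\phi_j)\Big\}^2+\operatorname{Var}_{\phi_{0j}}\log\frac{\phi_j}{\phi_{0j}}.$$
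By (T4), $\|q(\theta)\|$ is therefore comparable to $d(\theta,\theta_0)$ when $d(\theta,\theta_0)\le1/(2L)$ and the labels are optimally matched.

Choose $\delta_0\le1/(2L)$ so that $d(\theta,\theta_0)\le\delta_0$ implies $\|q(\theta)\|<t$. By (A.10), this region contains at most one root up to labels, and such a root is a strict local maximizer. It satisfies
$$0=M'(q)[q]\le M'(0)[q]-c\|q\|^2,$$
so that $d(\theta,\theta_0)\le C\|M'(0)\|$. Since $M'(0)[v]=(P_n-P)\bar v$ and $P\bar v^2\le\|v\|^2$, we have $E\|M'(0)\|^2\le3mp^2/n$.

*Step 5: existence.* The set $\{\theta:d(\theta,\theta_0)\le\delta\}$ is compact in $\Theta$. On it, $\ell_i\le\frac p2\log(2L)$, so $U(\theta)=\emptyset$. Take $\gamma$ from Lemma 2(a). In Proposition 1, choose $K$ and then the constant in $n\ge Cp^2$ so that $r_K<\gamma n$. Then (4.1) with $D=\emptyset$ gives $\ell(\theta)<\ell(\theta_0)$ wherever $d(\theta,\theta_0)=\delta$. A maximizer of $\ell$ over the compact set is therefore interior, and it is the required root. ∎

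### A.6. Proofs of Theorems 2 and 3 and Corollary 1

Work on the events of Section A.1, Lemma 1, Proposition 1 and Theorem 1, with $\delta=\delta_0$. Let $\gamma$ be given by Lemma 2(a). By choosing $K$, and then the constants in the hypotheses, we can make each of
$$r_K+Kk,\qquad C(\kappa+mn^{1/3})(b+p\log n),\qquad C(p+n^{1/3})b\tag{A.11}$$
at most $\gamma n/10$.

Only the term $\kappa p\log n$ needs comment. If $n\le p^4$, it is at most $4\kappa p\log p$, which is controlled by (1.1). If $n>p^4$, it is at most $m\sqrt n\log n$.

We have $\ell(\hat\theta)\ge\ell(\theta_0)$ and $U(\hat\theta)=\emptyset$. So (4.2) gives, for every $D$ of size $k$,
$$\ell_{-D}(\hat\theta)\ge\ell_{-D}(\theta_0)-0.1\gamma n.\tag{A.12}$$
Any root $\theta$ that is not a relabelling of $\hat\theta$ has $d(\theta,\theta_0)>\delta_0$, and hence $H^2(\theta)\ge\gamma$. By (4.1), Lemma 1(a) and (E1),
$$\ell_{-D}(\theta)\le\ell_{-D}(\theta_0)-0.8\gamma n\quad\text{if }|D|=k\text{ and }|U(\theta)\setminus D|\le\kappa+mn^{1/3}.\tag{A.13}$$

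*Theorem 2.* Start with the indices of the $k$ largest terms at $\theta_0$. By exchanging at most $|U(\theta)|$ of them, we obtain a set $D$ of size $k$ that contains $U(\theta)$ or is contained in it. By Lemma 1(c), (A.13) applies to $D$. By (E1), the exchanges change the deleted likelihood at $\theta_0$ by at most the third quantity in (A.11). Hence
$$\ell^L_{-k}(\theta)\le\ell_{-D}(\theta)\le\ell^L_{-k}(\theta_0)-0.7\gamma n.$$
Minimizing (A.12) over $D$ gives $\ell^L_{-k}(\hat\theta)\ge\ell^L_{-k}(\theta_0)-0.1\gamma n$. The gap is therefore at least $0.6\gamma n$.

*Theorem 3.* The set deleted at $\theta$ contains $T(\theta)$ or is contained in it. By Lemma 1(c), (A.13) applies to this set. If $k\le cn/p$ with $c$ small, (E1) gives
$$|\ell_{-D}(\theta_0)-\ell(\theta_0)|\le0.1\gamma n$$
for every $D$ of size $k$. Hence $\ell^S_{-k}(\theta)\le\ell(\theta_0)-0.7\gamma n$. By (A.12), $\ell^S_{-k}(\hat\theta)\ge\ell(\theta_0)-0.2\gamma n$ for every labelling.

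*Corollary 1.* For fixed $p$ and $k=o(n)$, the hypotheses of Theorems 1–3 hold for all large $n$, and the failure probabilities are summable. Apply the Borel–Cantelli lemma, using Theorem 1 for a sequence of values of $\delta$ that decreases to zero. ∎

### A.7. Proof of Theorem 4

For large $p$ we have $n\le p^3$ and $k<p(m-1)$. With probability tending to one, (E1)–(E5) hold, $\max_i\|X_i\|^2\le Cp$, and at least $n/(2L)$ labels equal $1$. Put $\epsilon=p^{-p/5}$.

*Step 1: nearly coplanar sets.* Condition on labels with at least $n/(2L)$ ones. Choose $m-1$ disjoint blocks of indices with label $1$, each of size $n_1+2$ with $n_1\ge cp^2$. In one block, single out two indices $i_1,i_2$. For each set $S$ of $p-1$ other indices of the block, let $e_S$ be a unit normal to the linear span of $\{Z_i:i\in S\}$. Define
$$A_S=\{|e_S^TZ_{i_1}|\le\epsilon,\ |e_S^TZ_{i_2}|\le\epsilon\},\qquad N=\sum_S1_{A_S}.$$
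Then $\alpha:=P(A_S)\sim2\epsilon^2/\pi$.

Suppose $|S\cap S'|\le p/2$. Given the vectors indexed by $S$, the normal $e_{S'}$ is, up to sign, uniform on the sphere of a subspace that contains $e_S$. This subspace has dimension $\nu=p-|S\cap S'|\ge p/2$. Bounding the bivariate normal density gives
$$P(A_S\cap A_{S'})\le\Big(\frac{2\epsilon^2}\pi\Big)^2E\frac1{1-(e_S^Te_{S'})^2}=\Big(\frac{2\epsilon^2}\pi\Big)^2\frac{\nu-2}{\nu-3}=\{1+o(1)\}\alpha^2.$$
The remaining pairs form a fraction at most $2^p(p/n_1)^{p/2}=o(\alpha)$ of all pairs, and each has joint probability at most $\alpha$. Hence $EN^2/(EN)^2\to1$, and $N/EN\to1$ in probability.

Put $t_S(x)=e_S^T\Sigma_{01}^{-1/2}(x-\mu_{01})$. For $i\notin S\cup\{i_1,i_2\}$, independence gives
$$P\{|t_S(X_i)|\le\sqrt\epsilon\mid A_S\}\le C\sqrt\epsilon.$$
The expected number of sets counted by $N$ that have such an additional observation is thus at most $Cn\sqrt\epsilon\,EN=o(EN)$.

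With probability tending to one, there are therefore disjoint sets $S_1,\dots,S_{m-1}$ of size $p+1$ and affine functions $t_j$ such that
$$|t_j(X_i)|\le\epsilon\quad(i\in S_j),\qquad|t_j(X_i)|>\sqrt\epsilon\quad(i\notin S_j).\tag{A.14}$$
The gradients of the $t_j$ have norm between $L^{-1/2}$ and $L^{1/2}$. Let $S_m$ contain all remaining indices.

*Step 2: a local maximizer.* Consider the classification log-likelihood
$$\ell^c(\theta)=\sum_j\sum_{i\in S_j}\log\{\pi_j\phi_j(X_i)\}\le\ell(\theta).$$
It is maximized at $\theta^*$, where $\pi_j^*=|S_j|/n$ and $\phi_j^*$ has the sample mean and covariance of group $j$. These covariance matrices are almost surely nonsingular. We have
$$\ell^c(\theta^*)-\ell^c(\theta)=\sum_j|S_j|\Big\{\frac{\pi_j}{\pi_j^*}-1-\log\frac{\pi_j}{\pi_j^*}+\mathrm{KL}(\phi_j^*,\phi_j)\Big\}.\tag{A.15}$$
Let $\mathcal N$ be the compact subset of $\Theta$ on which (A.15) is at most one.

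Put $B_j^*=-\frac12\log\det\Sigma_j^*$, and let $z^*_{ij}$ be the standardized residuals at $\theta^*$. On $\mathcal N$ we have $\pi_j\ge c\pi_j^*$. In the coordinates that standardize $\phi_j^*$, (T4) shows that $\phi_j$ has bounded mean and eigenvalues in $[c,C]$. Hence
$$B_j^*-C(p+\|z^*_{ij}\|^2)\le\log\phi_j(X_i)\le B_j^*+Cp-c\|z_{ij}^*\|^2.$$

For $j<m$, Example 1 and (E4) give $\frac15p\log p-Cp\le B_j^*\le Cp^2$. Also $\|z_{ij}^*\|^2=p$ for $i\in S_j$, while (A.14) gives $\|z^*_{ij}\|^2\ge1/(4\epsilon)$ for $i\notin S_j$. For $j=m$, (E2) and the bound on $\|X_i\|$ give $|B_m^*|+\|z_{im}^*\|^2\le Cp$. For large $p$, uniformly on $\mathcal N$, it follows that
$$\log\{\pi_j\phi_j(X_i)\}\ \begin{cases}\ge\frac16p\log p,&j<m,\ i\in S_j,\\ \le-p^2,&j<m,\ i\notin S_j,\\ \in[-Cp,Cp],&j=m.\end{cases}\tag{A.16}$$

Thus $\ell-\ell^c\le nm\,p^{-p/7}<1$ on $\mathcal N$. Wherever (A.15) equals one, we get $\ell(\theta)<\ell^c(\theta^*)\le\ell(\theta^*)$. A maximizer $\tilde\theta$ of $\ell$ over $\mathcal N$ is therefore interior, and it is a local maximizer on $\Theta$.

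*Step 3: comparison.* At $\tilde\theta$, (A.15) gives
$$|S_m|\log\pi_m\ge\sum_j|S_j|\log\pi_j^*-1\ge-Cp\log n$$
and
$$\sum_{i\in S_m}\log\phi_m(X_i)\ge\sum_{i\in S_m}\log\phi_{01}(X_i)-1\ge\sum_{i=1}^n\log\phi_{01}(X_i)-Cp^2.$$
Now $\log(f_0/\phi_{01})\le\sum_l|\log(\phi_{0l}/\phi_{01})|$. By (T4) and the upper bound on $\Delta$, the right side has bounded second moment under $f_0$. Hence $\sum_i\log\phi_{01}(X_i)\ge\ell(\theta_0)-Cn$ with probability tending to one.

Any deletion of $k$ indices leaves at least $\kappa$ indices of $S_1\cup\dots\cup S_{m-1}$. By (A.16) and $n\ge p^2$,
$$\min_{|D|=k}\ell_{-D}(\tilde\theta)\ge\ell(\theta_0)-Cn+\tfrac16\kappa\,p\log p.$$
On the other hand, a root $\theta$ whose eigenvalues are all at least $\eta^5$ has $U(\theta)=\emptyset$, by Lemma 1(b). Then (4.1) with $K=1$, together with (E1), gives $\ell_{-D}(\theta)\le\ell(\theta_0)+Cn$ for every $D$ of size $k$. The theorem follows when $c_0$ is small. ∎

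### A.8. Proofs of Proposition 2 and Corollary 2

*Proposition 2.* Take equal weights, $\mu_j=(j,0,\dots,0)^T$, and $\Sigma_j=I$ for $j>1$. Let $\Sigma_1=I+tA/p$, where $A$ ranges over symmetric matrices of signs and $t=c'\min(1,p/\sqrt n)\le1/4$. These parameters lie in $\Theta_p(L)$.

The squared distance between two of them is at least $4t^2/p^2$ times the Hamming distance between their $p(p+1)/2$ free signs. By convexity and (T4), changing one sign gives a Kullback–Leibler divergence of at most $Cnt^2/p^2\le Cc'^2$ between the laws of the sample.

Take $c'$ small. By Assouad's lemma [22], every estimator of $A$ then has expected Hamming error at least $cp^2$ for some $A$. This error is at most $p^2$, so it exceeds $cp^2/2$ with probability at least $c/2$. Rounding $\check\theta$ to the nearest of these parameters at most doubles its error, and the proposition follows.

*Corollary 2.* Under (ii), the hypotheses of Theorems 1–3 eventually hold whenever $n/p^2\to\infty$. This gives (i).

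If (ii) fails, then $a_p=\kappa\log p/p\to\infty$ along a subsequence. Take $n=\lceil p^2\sqrt{a_p}\rceil$ and the parameter above with $t=0$. Then $n/p^2\to\infty$, and Theorem 4 applies. With probability tending to one, any selected root has an eigenvalue below $\eta^5$, and hence lies at distance at least $1/2$ from $\theta_0$. ∎
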